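# The Price of Estimating a Covariance Matrix Pair by Pair from Randomly Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DPER algorithm estimates each covariance from the two features concerned, so its output need not be positive semidefinite. We ask whether any other pairwise formula could avoid this defect. Suppose that there are $n$ samples and $p$ features, and that each entry is missing with probability $\delta=1-q$. We prove that the minimax entrywise error of positive semidefinite pairwise estimators is, up to universal constants,
$$\min\Big\{1,\ \frac{1+\delta\sqrt{\min(n,p)}}{q\sqrt n}\Big\}.$$
At a fixed missing rate, consistency is therefore possible if and only if $p/n\to0$, although dropping either requirement removes all dependence on $p$. When $p/n\to\infty$, every such estimator with accurate variances attenuates the covariances of a two-factor model at least as much as mean imputation does. Finally, for independent features, DPER loses positive definiteness exactly at $\sqrt{p/n}+\sqrt\delta=1$, and no regular pairwise estimator keeps it longer.

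## 1. Introduction

Incomplete records are routine in applied work. A patient skips a laboratory test, or a weather station goes offline, and the analyst still needs a covariance matrix. The DPER algorithm of Nguyen et al. [1] supplies one without iteration. It takes each variance from the available entries of one feature, and each covariance from a cubic equation involving two features. Its authors point to this separation as the reason the method applies when features far outnumber samples.

Discriminant analysis and Gaussian modelling, however, need the assembled matrix to be positive semidefinite (PSD). With complete data there is no conflict, since the sample covariance matrix is pairwise, PSD and accurate in every entry. With missing data, DPER can have negative eigenvalues. In this paper, we ask whether the cause is the particular cubic or pairwise computation itself, and we show that it is the latter.

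Our contributions are the following.

(i) We determine the minimax error of PSD pairwise estimators for every sample size, dimension and missing rate, with no logarithmic gap. The lower bound covers arbitrary measurable formulas.

(ii) We find the sharp attenuation factor when $p/n\to\infty$. It equals $q$, and mean imputation attains it.

(iii) We find the limit of the smallest eigenvalue of DPER for independent features, and prove that no regular pairwise estimator has a larger one.

Section 2 reviews earlier research. Section 3 states the theorems and an optimal algorithm. Section 4 evaluates them at the missing rates used in [1], and Section 5 concludes. All proofs are in the appendices.

## 2. Related works

Earlier research falls into four groups. The first studies particular pairwise estimators. These include DPER [1], its extension to mixed data [2], and inverse probability weighting [3, 4]. Park, Wang and Lim [4] prove entrywise rates for the last of these and discuss its indefiniteness.

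The second group repairs an indefinite estimate by projecting the whole matrix, in the Frobenius norm [5] or the maximum norm [6]. The repaired estimator is no longer pairwise.

The third group concerns spectra and is the closest to our work. For independent features and $p/n\to\gamma<1$, Jurczak and Rohde [7] show that pairwise deletion with a known mean is eventually positive definite if $q>1-(1-\sqrt\gamma)^2$, and indefinite under the reverse inequality. We show that their threshold for this one estimator is a barrier for all regular pairwise estimators. Cheng and Singer [8] study random matrices whose entries are functions of inner products. Like them, we isolate the linear part of a kernel, but our kernels are arbitrary functions of two incomplete columns.

The fourth group asks which scalar functions preserve positivity when applied to each entry of a PSD matrix. It begins with Schoenberg [9] and includes limits on thresholding [10, 11]. Testing positivity on the matrices $(\cos(\theta_i-\theta_j))$ is an idea from this literature. To our knowledge, none of these groups gives a lower bound over all pairwise estimators from incomplete data.

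Throughout, $A'$ is the transpose, $\circ$ is the entrywise product, and $\|A\|$ and $\|A\|_F$ are the operator and Frobenius norms. We write $\operatorname{off}(A)=A-\operatorname{diag}(A)$ and $\lambda^+(A)=\max\{0,\lambda_{\max}(A)\}$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between lines.

## 3. Methodology

Let $X$ be an $n\times p$ matrix, $p\ge2$, with independent $N(0,\Sigma)$ rows, where $\Sigma=(\sigma_{ij})$ is a correlation matrix. The entry $X_{ti}$ is observed when $M_{ti}=1$. The $M_{ti}$ are independent Bernoulli$(q)$ variables, independent of $X$, with $0<q<1$. Put
$$\delta=1-q,\qquad s=q\delta,\qquad \xi_{ti}=M_{ti}-q,\qquad Z=M\circ X .$$
Thus $Z$ is the data matrix with the true mean imputed, and we write $z_i$ for its columns. *Feature $i$* means the $i$th columns of $M$ and $Z$.

A symmetric estimator $\hat\Sigma$ is **pairwise** if, for $i\ne j$, the entry $\hat\sigma_{ij}$ is a measurable function of features $i$ and $j$. The function may depend on $i,j,n,p,q$. The diagonal may depend on all the data, so a data-driven ridge is allowed.

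### 3.1. The minimax error of PSD pairwise estimators

We give the variances and the covariances equal weight:
$$\operatorname{err}(\hat\Sigma,\Sigma)^2=\frac1p\sum_iE(\hat\sigma_{ii}-1)^2+\frac1{p(p-1)}\sum_{i\ne j}E(\hat\sigma_{ij}-\sigma_{ij})^2 .$$
The inverse probability weighted estimator [3] is
$$\tilde\Sigma=\frac{Z'Z-\delta\operatorname{diag}(Z'Z)}{nq^2}.$$
It is pairwise and unbiased, and each entry has variance at most $3/(nq^2)$. Resetting its diagonal to one and projecting onto the convex set of correlation matrices [5] cannot increase the error. So error $C/(q\sqrt n)$ is attainable, for every $p$, by a pairwise estimator and also by a PSD estimator. The first theorem gives the cost of requiring both.

**Theorem 3.1.** *Let $\mathcal R=\inf_{\hat\Sigma}\sup_\Sigma\operatorname{err}(\hat\Sigma,\Sigma)$, where $\hat\Sigma$ ranges over pairwise estimators that are almost surely PSD under every $\Sigma$. For all $n$, $p$ and $q$,*
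$$c\,\psi\le\mathcal R\le C\,\psi,\qquad \psi=\min\Big\{1,\frac{1+\delta\sqrt{\min(n,p)}}{q\sqrt n}\Big\}.$$

The proof is in Appendix C and uses two lemmas. The first concerns the following **two-factor model** with strength $\tau\in(0,1]$. Draw $\theta_1,\dots,\theta_p$ independently and uniformly from $[0,2\pi)$, and set
$$u_i=(\cos\theta_i,\sin\theta_i)',\qquad u_i^\perp=(-\sin\theta_i,\cos\theta_i)',\qquad\rho_{ij}=\cos(\theta_i-\theta_j).$$
With independent standard normal $g_t\in\mathbb R^2$ and $e_{ti}\in\mathbb R$, let
$$X_{ti}=\sqrt\tau\,g_t'u_i+\sqrt{1-\tau}\,e_{ti},\qquad y_{ti}=g_t'u_i^\perp .$$
Given $\theta$, we have $\sigma_{ij}=\tau\rho_{ij}$ for $i\neq j$, and $\Sigma\succeq(1-\tau)I$. For $i\ne j$, define
$$B_{ij}=\sum_t\xi_{ti}\xi_{tj}(\rho_{ij}-y_{ti}y_{tj}),\qquad B^*_{ij}=(1-\rho_{ij}^2)\sum_tM_{ti}M_{tj}e_{ti}e_{tj}.$$

**Lemma 1.** *In the two-factor model, every square-integrable function $K$ of features $i$ and $j$ satisfies*
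$$E[KB_{ij}]=\delta^2E[K\rho_{ij}],\qquad E[KB^*_{ij}]=\frac{1-\tau}{\tau}E[K\rho_{ij}],$$
*where the expectations include $\theta$.*

Given $\theta$, both $B_{ij}$ and $B^*_{ij}$ are noise with mean zero. The lemma says that a pairwise formula cannot follow the signal without following this noise in a fixed proportion. The noise is spread over many directions, and a PSD matrix that follows it must have a large trace.

**Lemma 2.** *Let $x_1,\dots,x_n$ be independent $N(0,\Sigma)$ vectors, independent of $M$, where $\Sigma$ is a correlation matrix. Put $\xi_t=(\xi_{ti})_i$, $w_t=\xi_t\circ x_t$ and $\nu=s+n^{-1/2}$. Each of the following has $L^2$ norm at most $C\nu\sqrt{np}$:*

*(a) $\lambda^+\big(\sum_t[\operatorname{diag}(w_tw_t')-(w_t+\alpha x_t)(w_t+\alpha x_t)']\big)$, for any $\alpha\in[0,1]$;*

*(b) $\lambda^+\big(\sum_t\operatorname{off}(\xi_t\xi_t')\big)$, provided that $p\le n$.*

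The lemmas are proved in Appendices A and B. The upper bound in Theorem 3.1 is attained as follows.

**Algorithm 3.1** (Rate-optimal PSD pairwise estimator).

*Input:* $Z$ and $q$. *Output:* $\hat\Sigma$.

1. If $\psi=1$, return $I$.
2. Otherwise, if $p>n$, return $Z'Z/(nq^2)$.
3. Otherwise, return $\tilde\Sigma+\lambda^+(-\tilde\Sigma)\,I$.

### 3.2. Sharp attenuation when features outnumber samples

The lower bound in Theorem 3.1 uses singular matrices. For $p\gg n$, the obstruction persists for well-conditioned $\Sigma$ in the sense that $\lambda_{\min}(\Sigma)$ may be arbitrarily close to one, and we can find its exact size. In the two-factor model, define
$$\beta=\frac{\sum_{i\ne j}E[\hat\sigma_{ij}\sigma_{ij}]}{\sum_{i\ne j}E[\sigma_{ij}^2]},\qquad d=\Big(\frac1p\sum_iE\hat\sigma_{ii}^2\Big)^{1/2}.$$
Here $\beta$ is the regression slope of the estimated covariances on the true ones, and $d$ is the size of the estimated variances. A consistent estimator has $\beta\to1$ and $d\to1$.

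**Theorem 3.2.** *For $p\ge n$ and every $\tau\in(0,1]$, every PSD pairwise estimator satisfies*
$$\beta\le q\,d\,\big(1+C_q\sqrt{n/p}\big),$$
*where $C_q$ depends only on $q$. The rescaled mean-imputation estimator $Z'Z/(nq)$ has $\beta=q$ and $d^2=1+(3/q-1)/n$. Hence the factor $q$ is optimal when $n\to\infty$ and $p/n\to\infty$.*

The proof is in Appendix D.

### 3.3. The exact threshold for DPER and other regular estimators

Now fix $q$, let $\Sigma=I$, and let $p/n\to\gamma\in(0,\infty)$. Call a sequence of pairwise estimators **regular** if $\hat\sigma_{ii}$ depends only on feature $i$ and, uniformly in $i\ne j$,
$$E(\hat\sigma_{ii}-1)^2\to0,\qquad E\hat\sigma_{ij}^2=O(1/n),\qquad E[\hat\sigma_{ij}\,z_i'z_j]\to1 .$$
Since $z_i'z_j$ is the score for $\sigma_{ij}$ at zero, the last condition is asymptotic local unbiasedness: the mean of $\hat\sigma_{ij}$ has slope tending to one at $\sigma_{ij}=0$. Put
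$$\ell_*=\frac{\max(0,1-\sqrt\gamma)^2-\delta}{q}.$$
This number is negative exactly when $\sqrt\gamma+\sqrt\delta>1$.

**Theorem 3.3.** *For every regular sequence and every $\ell>\ell_*$, there is $\eta>0$ such that, with probability tending to one, at least $\eta p$ eigenvalues of $\hat\Sigma$ are below $\ell$.*

**Theorem 3.4.** *Single-class DPER is regular, and its smallest eigenvalue converges in probability to $\ell_*$. With probability tending to one, its output is therefore positive definite if $\sqrt\gamma+\sqrt\delta<1$, and indefinite if $\sqrt\gamma+\sqrt\delta>1$.*

The proofs are in Appendices E and F.

**Remark 3.1.**

- The minimax lower bound also holds in every larger model. This includes unknown means, several classes with a common covariance matrix, and the pairwise normal model of [1].
- Thresholding can escape Theorem 3.3 by giving up local unbiasedness. At any level fixed in advance, it remains subject to Theorems 3.1 and 3.2.
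- Theorem 3.2 also constrains pairwise estimators that are not PSD, since we may apply it after adding the smallest sufficient ridge. If the original estimator is consistent and $p/n\to\infty$, that ridge has $L^2$ norm at least $\delta/q-o(1)$.

## 4. Results and Discussion

Table 1 evaluates our formulas at the five missing rates of [1]. Its entries are asymptotic values from the theorems, not simulations.

**Table 1.** Limits of pairwise estimation.

| Missing rate $\delta$ | Critical $p/n$, $(1-\sqrt\delta)^2$ | Samples per feature at the threshold | Best slope for $p\gg n$ and $d=1$ | Least variance inflation for $p\gg n$ and $\beta=1$ |
|---|---|---|---|---|
| 20% | 0.306 | 3.3 | 0.80 | 25% |
| 35% | 0.167 | 6.0 | 0.65 | 54% |
| 50% | 0.086 | 11.7 | 0.50 | 100% |
| 65% | 0.038 | 26.6 | 0.35 | 186% |
| 80% | 0.011 | 89.7 | 0.20 | 400% |

At an 80% missing rate, DPER needs about 90 samples per feature to return a valid covariance matrix for independent features. Replacing its cubic by any other regular formula cannot lower this number. When $p\gg n$, DPER still estimates individual entries well, but an estimator that is uniformly accurate and PSD must let other features influence the covariances.

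## 5. Conclusion

We have determined what pairwise computation costs when the output must be a covariance matrix. At a fixed missing rate, the cost vanishes exactly when $p=o(n)$. Far beyond that range, mean imputation has the least possible attenuation. Among regular estimators, DPER stays positive definite for independent features as long as any can.

The analysis has limitations. First, entries are missing independently at a common rate, and Algorithm 3.1 assumes that this rate and the mean are known. Second, the exact threshold is proved only at $\Sigma=I$. Third, we have not found the exact minimax constant when $p/n$ has a finite positive limit. Unequal missing rates, and formulas that may consult a bounded number of extra features, are natural next cases.

## Appendix A. Proof of Lemma 1

Take $(i,j)=(1,2)$. Both identities are continuous in $K\in L^2$. We may therefore assume that, for each mask, $K$ is a smooth compactly supported function of the observed entries.

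Condition on $\theta$ and $M$, and write $E_0$ for the conditional expectation. Put $\varphi=\theta_2-\theta_1$ and
$$J_t=E_0\frac{\partial^2K}{\partial X_{t1}\partial X_{t2}},\qquad J=\sum_tJ_t .$$
Since $K$ does not depend on missing entries, $J_t=0$ unless $M_{t1}=M_{t2}=1$. In that case $\xi_{t1}\xi_{t2}=\delta^2$.

For jointly Gaussian centered $(a,b,X)$, integrating by parts twice gives
$$E[(ab-Eab)K(X)]=\sum_{k,l}\operatorname{Cov}(a,X_k)\operatorname{Cov}(b,X_l)\,E\,\partial_k\partial_lK(X).$$
In our model, conditionally, $E_0y_{t1}y_{t2}=\rho_{12}$, $\operatorname{Cov}(y_{ti},X_{ti})=0$, and
$$\operatorname{Cov}(y_{t1},X_{t2})=-\operatorname{Cov}(y_{t2},X_{t1})=\sqrt\tau\sin\varphi .$$
Applying the formula to $(y_{t1},y_{t2})$ and to $(e_{t1},e_{t2})$ yields
$$E_0[KB_{12}]=\delta^2\tau J\sin^2\varphi,\qquad E_0[KB_{12}^*]=(1-\tau)J\sin^2\varphi. \tag{A.1}$$

For fixed $M$, the quantity $E_0K$ is a smooth periodic function $f(\varphi)$. Since $\partial X_{t2}/\partial\theta_2=\sqrt\tau\,y_{t2}$, one Gaussian integration by parts gives $f'(\varphi)=-\tau J\sin\varphi$. The angle $\varphi$ is uniform and independent of $M$, so integration by parts on the circle gives
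$$E[K\rho_{12}]=E[f(\varphi)\cos\varphi]=-E[f'(\varphi)\sin\varphi]=\tau E[J\sin^2\varphi].$$
Comparing with (A.1) proves the lemma. ∎

## Appendix B. Proof of Lemma 2

We use the barrier method of [12, 13], in a regularized form related to [14].

***A general bound.*** Put $\kappa=100\,p^{1/6}\nu\sqrt n\ge100$. Call a positive definite matrix $R$ *admissible* if $\operatorname{tr}R^3=\kappa^{-3}$. For such $R$, Hölder's inequality gives
$$\|R\|\le\frac1\kappa,\qquad\operatorname{tr}R\le\frac{p^{2/3}}\kappa=\frac{\sqrt p}{100\,\nu\sqrt n}. \tag{B.1}$$
Let $H_1,\dots,H_n$ be independent copies of a centered symmetric matrix $H$ such that

1. $E(a'Hb)^2+E(a'Hb)^4\le C\nu^2$ for all unit vectors $a,b$;
2. $E[\|H\|^2\,\mathbf 1\{H\not\preceq R^{-1}/2\}]\le C/n$ for all admissible $R$.

We claim that
$$\Big\|\lambda^+\Big(\sum_tH_t\Big)\Big\|_{L^2}\le C\nu\sqrt{np}. \tag{B.2}$$

Define
$$F(A)=\min_{u>\lambda_{\max}(A)}\Big\{u+\frac{\kappa^3}2\operatorname{tr}(uI-A)^{-2}\Big\}.$$
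Then $F(A)\ge\lambda_{\max}(A)$, $F(A+H)\le F(A)+\|H\|$, and $F(0)=\frac32\kappa p^{1/3}=150\nu\sqrt{np}$. At the minimizer, $R=(uI-A)^{-1}$ is admissible, so $Y=\kappa^3R^3$ has trace one.

Suppose that $G=R^{1/2}HR^{1/2}\preceq I/2$, and put $N=G(I-G)^{-1}$. Then $N\preceq G+2G^2$ and $N^2\preceq4G^2$. Also $(uI-A-H)^{-1}=R^{1/2}(I+N)R^{1/2}$. Using $\operatorname{tr}(RNRN)\le\operatorname{tr}(R^2N^2)$, we obtain
$$\operatorname{tr}(uI-A-H)^{-2}\le\operatorname{tr}R^2+2\operatorname{tr}(R^3H)+8\operatorname{tr}(R^3HRH).$$
If $G\not\preceq I/2$, we use $F(A+H)\le F(A)+\|H\|$ and $|\operatorname{tr}YH|\le\|H\|$ instead. In both cases,
$$F(A+H)\le F(A)+\operatorname{tr}(YH)+\Gamma,\qquad\Gamma=4\operatorname{tr}(YHRH)+2\|H\|\mathbf 1\{H\not\preceq R^{-1}/2\}.$$

In a common eigenbasis $(v_k)$ of $Y$ and $R$, with eigenvalues $Y_k$ and $R_k$,
$$\operatorname{tr}(YHRH)=\sum_{k,l}Y_kR_l(v_k'Hv_l)^2.$$
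Moreover, $H\not\preceq R^{-1}/2$ forces $\|H\|\ge1$. Conditions 1 and 2 and Minkowski's inequality therefore give, for fixed $A$,
$$E(\operatorname{tr}YH)^2\le C\nu^2,\qquad E\Gamma\le C\nu^2\operatorname{tr}R+\frac Cn,\qquad E\Gamma^2\le C\nu^2(\operatorname{tr}R)^2+\frac Cn .$$

Apply these bounds successively with $A=H_1+\dots+H_{t-1}$. The linear terms form a martingale of $L^2$ norm at most $C\nu\sqrt n$. By (B.1), the conditional means of the $\Gamma$ terms sum to at most $C\nu\sqrt{np}$. Their centered parts form a martingale of $L^2$ norm at most $C\sqrt p\le C\nu\sqrt{np}$. This proves (B.2).

Since $p\le\kappa^6$ and $n\nu^2\le\kappa^2$, condition 2 follows from any bound of the form $Cp^3\nu^2e^{-c\kappa}$.

***Part (a).*** We drop the index $t$. Put $\Omega=I+\alpha^2\Sigma/\nu$ and
$$H=\Omega^{-1/2}\big[\operatorname{diag}(ww')-(w+\alpha x)(w+\alpha x)'+\alpha^2\Sigma\big]\Omega^{-1/2}.$$
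This matrix is centered. The Gaussian vector $\tilde x=\alpha\Omega^{-1/2}x$ has covariance $V\preceq\nu I$. For unit vectors $a,b$, the vectors $\tilde a=\Omega^{-1/2}a$ and $\tilde b=\Omega^{-1/2}b$ have length at most one, and $-a'Hb=f_2+f_1+f_0$, where
$$f_2=\sum_{i\ne j}\tilde a_i\tilde b_jx_ix_j\xi_i\xi_j,\qquad f_1=(a'\tilde x)(\tilde b'w)+(b'\tilde x)(\tilde a'w),\qquad f_0=a'(\tilde x\tilde x'-V)b .$$
Let $\Psi_k=E[f_k^2\mid x]$, $Q_a=\sum_i\tilde a_i^2x_i^2$ and $Q_b=\sum_i\tilde b_i^2x_i^2$. Then
$$\Psi_2\le2s^2Q_aQ_b,\qquad \Psi_1\le2s\big[(a'\tilde x)^2Q_b+(b'\tilde x)^2Q_a\big].$$
Gaussian moment bounds give $\|\Psi_k\|_{L^2}\le Cs^k\nu^{2-k}$ for $k=0,1,2$.

By hypercontractivity [15, Theorem 10.21], a polynomial $f$ of degree at most $k$ in $\xi$ satisfies $Ef^4\le(9/s)^k(Ef^2)^2$. Applying this given $x$ yields $Ef_k^4\le Cs^k\nu^{4-2k}\le C\nu^2$, because $s\le\nu\le5/4$. This verifies condition 1.

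Next, $H\preceq(\max_ix_i^2+\nu)I$. So $H\not\preceq R^{-1}/2$ implies $\max_ix_i^2>\kappa/4$, which has probability at most $2pe^{-\kappa/8}$. Bound $\|H\|^2$ by $\sum_{i,j}H_{ij}^2$, condition on $x$, and apply Cauchy–Schwarz. The expectation in condition 2 is then at most $Cp^{5/2}\nu^2e^{-\kappa/16}$, which suffices.

Thus $\Lambda=\lambda^+(\sum_tH_t)$ obeys (B.2). The matrix in (a) is bounded above by
$$\Lambda\Omega-n\alpha^2\Sigma=\Lambda I+\alpha^2(\Lambda/\nu-n)\Sigma .$$
If $\Lambda\le n\nu$, its largest eigenvalue is at most $\Lambda$. Otherwise we use the trivial bound $\max_iU_i$, where $U_i=\sum_tw_{ti}^2$. In either case, the quantity in (a) is at most $2\Lambda+\max_i(U_i-2ns)_+$.

Finally, $Ee^{w_{ti}^2/4}=E(1-\xi_{ti}^2/2)^{-1/2}\le1+s/2$, so $P(U_i>2ns+h)\le e^{-h/4}$. Hence $E\max_i(U_i-2ns)_+^2\le32p$, which proves (a).

***Part (b).*** Take $H=\operatorname{off}(\xi\xi')$. Condition 1 follows as for $f_2$. Since $H\preceq\xi\xi'\preceq(\xi'R\xi)R^{-1}$, the event in condition 2 implies $|R^{1/2}\xi|>1/\sqrt2$.

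Let $\xi^{ij}$ be $\xi$ with coordinates $i,j$ set to zero. By (B.1) and $p\le n$,
$$|R^{1/2}(\xi-\xi^{ij})|\le\sqrt{2/\kappa}<0.15,\qquad E|R^{1/2}\xi^{ij}|\le\sqrt{s\operatorname{tr}R}\le0.1 .$$
So on that event $|R^{1/2}\xi^{ij}|$ exceeds its mean by at least $0.4$.

A convex $L$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $h$ with probability at most $e^{-h^2/(2L^2)}$ [16, Theorem 6.10]. Here $L^2\le1/\kappa$. Since $\|H\|^2\le\sum_{i\ne j}\xi_i^2\xi_j^2$ and $\xi^{ij}$ is independent of $(\xi_i,\xi_j)$, the expectation in condition 2 is at most $p^2s^2e^{-0.08\kappa}$. Now (B.2) proves (b). ∎

## Appendix C. Proof of Theorem 3.1

***Upper bound.*** All outputs of Algorithm 3.1 are PSD and pairwise. The case $\psi=1$ is trivial, so assume $\psi<1$.

If $p>n$, then $\delta/q<1$, so $q>1/2$. The estimator $Z'Z/(nq^2)$ agrees with $\tilde\Sigma$ off the diagonal. Its diagonal entries have bias $\delta/q$ and variance at most $3/(nq^3)$. Its error is therefore at most $C\psi$.

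If $p\le n$, it suffices to bound the ridge. Let $x_t$ be the rows of $X$, so that the rows of $Z$ are $w_t+qx_t$. From $\delta M_{ti}=\xi_{ti}^2+q\xi_{ti}$ we get
$$-nq^2\tilde\Sigma=\sum_t\big[\operatorname{diag}(w_tw_t')-(w_t+qx_t)(w_t+qx_t)'\big]+q\operatorname{diag}(L_1,\dots,L_p),$$
where $L_i=\sum_t\xi_{ti}X_{ti}^2$. Since $EL_i^4\le27n^2s^2+105ns$, we have $\|\max_i|L_i|\|_{L^2}\le Cp^{1/4}(\sqrt{ns}+1)$. Lemma 2(a) now gives
$$\|\lambda^+(-\tilde\Sigma)\|_{L^2}\le C\Big(\frac{\delta\sqrt p}{q\sqrt n}+\frac{\sqrt p}{nq^2}+\frac{p^{1/4}\sqrt\delta}{\sqrt{qn}}\Big).$$
We have $\sqrt p\le2q\sqrt n$: this follows from $p\le n$ if $q\ge1/2$, and from $\psi<1$ otherwise. Also $p^{1/4}\sqrt\delta\le1+\delta\sqrt p$. Each term is therefore at most $C\psi$.

***Lower bound from sampling error.*** Compare $\Sigma=I$ with the matrix whose off-diagonal entries all equal $\rho=\frac12\min\{1,1/(q\sqrt n)\}$. For any two features, the Kullback–Leibler divergence of the second law from the first is $-\frac12nq^2\log(1-\rho^2)\le1/6$. Le Cam's two-point bound, applied to each $\hat\sigma_{ij}$ and averaged, gives $\mathcal R\ge c\rho$.

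If $s\sqrt n<1$, then either $q\sqrt n<2$ or $\delta\sqrt n<2$. In both cases $\psi\le C\rho$, and we are done. So assume $s\sqrt n\ge1$, which gives $\nu\le2s$ and $n\ge16$.

***Lower bound from positivity.*** Let $\hat\Sigma$ be PSD and pairwise, with worst-case error $\varepsilon$. We may assume $\varepsilon\le1/2$. Draw $\Sigma$ from the two-factor model with $\tau=1$, and put $m=\min(n,p)$.

By averaging over subsets, some set of $m$ features has squared error at most $\varepsilon^2$, where the error is computed on that submatrix and averaged over $\theta$. Restrict all matrices to this set, give $B$ a zero diagonal, and put $\Delta=\hat\Sigma-\Sigma$. Then
$$E\|\Delta\|_F^2\le m^2\varepsilon^2,\qquad E(\operatorname{tr}\Delta)^2\le m^2\varepsilon^2. \tag{C.1}$$
Since $E[B\mid\theta]=0$ and $E\rho_{ij}^2=1/2$, Lemma 1 and Cauchy–Schwarz give
$$E\operatorname{tr}(\Delta B)=\delta^2\sum_{i\ne j}E[\hat\sigma_{ij}\rho_{ij}]\ge\delta^2m(m-1)\Big(\frac12-\frac\varepsilon{\sqrt2}\Big)\ge\frac{\delta^2m^2}{16}. \tag{C.2}$$

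We now bound the same quantity from above. Let $P$ be the orthogonal projection onto the range of $\Sigma$, which has dimension at most two, and let $Q=I-P$. Then $Q\Delta Q=Q\hat\Sigma Q\succeq0$. Writing $B=QBQ+BP+PBQ$, we obtain
$$\operatorname{tr}(\Delta B)\le\lambda^+(B)\big(|\operatorname{tr}\Delta|+\sqrt2\|\Delta\|_F\big)+2\|\Delta\|_F\|BP\|_F. \tag{C.3}$$
Given $\theta$, the entries in a row of $B$ are uncorrelated and have variance at most $2ns^2$. Hence $E\|BP\|_F^2\le4s^2nm$.

With $y_t=(y_{ti})_i$ and $w_t=\xi_t\circ y_t$, we have
$$B=\Sigma\circ\sum_t\operatorname{off}(\xi_t\xi_t')-\sum_t\operatorname{off}(w_tw_t').$$
The Schur product theorem gives $\lambda^+(\Sigma\circ A)\le\lambda^+(A)$ for symmetric $A$. Given $\theta$, the $y_t$ are independent $N(0,\Sigma)$ vectors. Lemma 2(b), and Lemma 2(a) with $\alpha=0$, therefore give $\|\lambda^+(B)\|_{L^2}\le Cs\sqrt{nm}$.

Combining (C.1)–(C.3) yields $\delta^2m^2\le C\varepsilon m\,s\sqrt{nm}$, that is,
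$$\varepsilon\ge c\,\frac{\delta\sqrt m}{q\sqrt n}.$$
Together with the sampling bound, this proves the theorem. ∎

## Appendix D. Proof of Theorem 3.2

Assume $d<\infty$. By positivity, all entries of $\hat\Sigma$ are then square-integrable. Define the stacked vectors
$$a_i=\Big(\sqrt2\,u_i,\ \big(\sqrt{2/s}\,\xi_{ti}u_i\big)_{t\le n},\ \big(q^{-1/2}M_{ti}e_{ti}\big)_{t\le n}\Big)\in\mathbb R^{3n+2},$$
$$b_i=\Big(\big(\sqrt{2/s}\,\xi_{ti}y_{ti}\big)_{t\le n},\ \big(q^{-1/2}M_{ti}e_{ti}(\cos2\theta_i,\sin2\theta_i)\big)_{t\le n}\Big)\in\mathbb R^{3n}.$$
Since $1-\cos2(\theta_i-\theta_j)=2(1-\rho_{ij}^2)$, we have, for $i\ne j$,
$$a_i'a_j-b_i'b_j=2\rho_{ij}+\frac2sB_{ij}+\frac2qB^*_{ij}.$$
Lemma 1 and the identity $1+\frac\delta q+\frac{1-\tau}{q\tau}=\frac1{q\tau}$ give
$$E\sum_{i\ne j}\hat\sigma_{ij}(a_i'a_j-b_i'b_j)=\frac2{q\tau}\sum_{i\ne j}E[\hat\sigma_{ij}\rho_{ij}]=\frac{p(p-1)\beta}q. \tag{D.1}$$
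Let $A$ be the matrix with rows $a_i'$. Because $\hat\Sigma$ and both Gram matrices are PSD,
$$\sum_{i\ne j}\hat\sigma_{ij}(a_i'a_j-b_i'b_j)\le\|A\|^2\operatorname{tr}\hat\Sigma+\sum_i\hat\sigma_{ii}|b_i|^2. \tag{D.2}$$

The $a_i$ do not involve the factors $g_t$, so they are independent. They are centered and satisfy $Ea_ia_i'=I$. Conditioning on $\theta_i$ shows that they are sub-Gaussian with a constant depending only on $q$. For such rows, [17, Theorem 4.6.1] states that
$$P\big(\|A\|>\sqrt p+C_q(\sqrt{3n+2}+h)\big)\le2e^{-h^2}\qquad(h\ge0).$$
As $p\ge n$, the $L^2$ norm of $\|A\|^2$ is at most $p+C_q\sqrt{np}$. The $L^2$ norm of $|b_i|^2$ is at most $C_qn$.

By Cauchy–Schwarz, the right side of (D.2) has expectation at most $p^2d(1+C_q\sqrt{n/p})$. Comparing with (D.1) proves the inequality. The values for $Z'Z/(nq)$ follow from $E[Z_{ti}Z_{tj}\mid\theta]=q^2\sigma_{ij}$ for $i\neq j$, $EZ_{ti}^2=q$ and $EZ_{ti}^4=3q$. ∎

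## Appendix E. Proof of Theorem 3.3

In this appendix, constants may depend on $q$, $\gamma$, $\ell$ and the sequence of estimators. Put $S=Z'Z/(nq)$. The entries of $Z/\sqrt q$ are i.i.d., symmetric and sub-Gaussian, with variance one. Hence $\|S\|$ is bounded in every $L^r$. By the Marchenko–Pastur theorem, $p^{-1}\operatorname{tr}S^k$ converges, in probability and in mean, to the $k$th moment of a compactly supported law $\mu_\gamma$ whose support begins at $\max(0,1-\sqrt\gamma)^2$.

***Polynomials of $S$ are nearly linear given two features.*** We claim that for every polynomial $g$ there is a constant $c_g$ such that
$$\big\|E[g(S)_{12}\mid\text{features }1,2]-c_gS_{12}\big\|_{L^2}=o(n^{-1/2}). \tag{E.1}$$
Put $v_i=z_i/\sqrt{nq}$ and $W=\sum_{i\ge3}v_iv_i'$. For $k\ge1$,
$$(S^k)_{12}=v_1'(W+v_1v_1'+v_2v_2')^{k-1}v_2 .$$
This expands into finitely many products of factors $v_a'W^jv_b$ with $a,b\in\{1,2\}$. Each product has an odd number of *mixed* factors, meaning those with $a\ne b$.

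Conditioning on $W$ and $v_2$ shows that a mixed factor is $O(n^{-1/2})$ in every $L^r$. Given $W$, an unmixed factor has mean $n^{-1}\operatorname{tr}W^j$ and variance $O(\|W\|^{2j}/n)$. It is bounded in every $L^r$, so it converges in every $L^r$ to the constant $m_j=\lim n^{-1}E\operatorname{tr}W^j$.

Up to an $L^2$ error of $o(n^{-1/2})$, the entry $(S^k)_{12}$ is therefore a fixed linear combination of the terms $v_1'W^jv_2$. The law of $W$ is invariant under signed permutations of coordinates, so $EW^j=(m_j+o(1))I$. Averaging over $W$ proves (E.1).

***A PSD test matrix.*** Since $\ell>\ell_*$, the open set $\{x:(x-\delta)/q<\ell\}$ has positive $\mu_\gamma$-measure. Take a continuous function supported in this set and nonzero in $L^2(\mu_\gamma)$. Approximating it uniformly on the support of $\mu_\gamma$ by a polynomial, and squaring, gives a polynomial $g\ge0$ with
$$\zeta:=\int g(x)\Big(\ell-\frac{x-\delta}q\Big)d\mu_\gamma(x)>0 .$$
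Put $G=g(S)\succeq0$ and $\Delta=\hat\Sigma-(S-\delta I)/q$. Regularity and $E(z_i'z_j)^2=nq^2$ give, uniformly in $i\ne j$,
$$\|\Delta_{ii}\|_{L^2}=o(1),\qquad\|\Delta_{ij}\|_{L^2}=O(n^{-1/2}),\qquad E[\Delta_{ij}S_{ij}]=\frac{E[\hat\sigma_{ij}z_i'z_j]-1}{nq}=o(1/n).$$
Since $\Delta_{ij}$ depends only on features $i$ and $j$, (E.1) implies $E[\Delta_{ij}G_{ij}]=o(1/n)$. Thus $E\operatorname{tr}(G\Delta)=o(p)$, and
$$p^{-1}E\operatorname{tr}\big(G(\ell I-\hat\Sigma)\big)\to\zeta .$$

***Counting eigenvalues.*** Let $N$ be the number of eigenvalues of $\hat\Sigma$ below $\ell$. Discarding the other eigenvalues and applying Hölder's inequality, first for Schatten norms and then for expectations, gives
$$E\operatorname{tr}\big(G(\ell I-\hat\Sigma)\big)\le(E\operatorname{tr}G^4)^{1/4}\big(E\|\ell I-\hat\Sigma\|_F^2\big)^{1/2}(EN)^{1/4}\le Cp^{3/4}(EN)^{1/4}.$$
Hence $EN\ge2\eta p$ for some $\eta>0$ and all large $n$.

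The features are independent. Replacing one changes a single row and column of $\hat\Sigma$, so by interlacing it changes $N$ by at most one. The bounded differences inequality gives $P(N<\eta p)\le e^{-2\eta^2p}$. ∎

## Appendix F. Proof of Theorem 3.4

***The estimator.*** Let $\hat\mu_i$ and $\hat\sigma_{ii}$ be the mean and uncorrected variance of the available entries of feature $i$. Let $\tilde Z$ have entries $M_{ti}(X_{ti}-\hat\mu_i)$ and columns $\tilde z_i$. For the pair $(1,2)$, put $N=\sum_tM_{t1}M_{t2}$ and
$$a=\frac{\sum_tM_{t2}\tilde Z_{t1}^2}{N\hat\sigma_{11}},\qquad b=\frac{\sum_tM_{t1}\tilde Z_{t2}^2}{N\hat\sigma_{22}},\qquad h=\frac{\tilde z_1'\tilde z_2}{N\sqrt{\hat\sigma_{11}\hat\sigma_{22}}}.$$
DPER returns $\hat\sigma_{12}=r\sqrt{\hat\sigma_{11}\hat\sigma_{22}}$, where $r\in[-1,1]$ is a root of the cubic in [1, Theorem 3.2]. After division by $N(\hat\sigma_{11}\hat\sigma_{22})^{3/2}$, that equation reads
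$$(r-h)(1+r^2)=(2-a-b)\,r. \tag{F.1}$$
The choice among such roots will not matter. We set undefined estimates to zero.

***An expansion.*** Here $O(n^{-k})$ denotes a bound in $L^j$ for every finite $j$. Outside an event whose probability decays faster than any power of $n$, we have $N\ge nq^2/2$, $\hat\sigma_{11},\hat\sigma_{22}\in[1/2,2]$ and $|2-a-b|\le1/2$. We may ignore events this rare, because all terms in (F.2) below have polynomially bounded moments.

Moment bounds for sample averages show that $N/(nq^2)-1$, $\hat\mu_i$, $\hat\sigma_{ii}-1$, $a-1$, $b-1$ and $h$ are $O(n^{-1/2})$. Equation (F.1) gives $|r|\le2|h|$, and then
$$(a+b-1)r=h+hr^2-r^3=h+O(n^{-3/2}).$$

Let $a_0,b_0$ be the values of $a,b$ when the $\hat\mu_i$ are replaced by zero, including in the variances. Expanding the products shows that $a-a_0$ and $b-b_0$ are $O(n^{-1})$, and that $\tilde z_1'\tilde z_2-z_1'z_2=O(1)$. Define
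$$V_{12}=\frac{nq^2}{N(a_0+b_0-1)}-1,$$
replaced by zero if it is undefined or exceeds one in absolute value. Then $V_{12}=O(n^{-1/2})$, it depends only on $M$ and the absolute values $|Z_{ti}|$, and
$$nq^2\hat\sigma_{12}=\tilde z_1'\tilde z_2+V_{12}\,z_1'z_2+O(n^{-1/2}). \tag{F.2}$$
In particular, $\hat\sigma_{12}=z_1'z_2/(nq^2)+O(n^{-1})$, so DPER is regular.

***The correction has small operator norm.*** Let $T$ have zero diagonal and entries $T_{ij}=V_{ij}z_i'z_j/n=O(n^{-1})$. In $E\operatorname{tr}T^4$, the terms with a repeated index contribute $O(p^3n^{-4})$. For four distinct indices, averaging over the independent signs of the $Z_{ti}$ gives
$$E[T_{12}T_{23}T_{34}T_{41}]=n^{-4}E\Big[V_{12}V_{23}V_{34}V_{41}\sum_tZ_{t1}^2Z_{t2}^2Z_{t3}^2Z_{t4}^2\Big]=O(n^{-5}).$$
Hence $E\operatorname{tr}T^4\to0$.

After division by $nq^2$, the remainders in (F.2) form a matrix of Frobenius norm $O(n^{-1/2})$. On the diagonal, $\hat\sigma_{ii}-|\tilde z_i|^2/(nq^2)=-\delta/q+O(n^{-1/2})$, and fourth moments make the convergence uniform in $i$. Therefore
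$$\Big\|\hat\Sigma-\frac1q\Big(\frac{\tilde Z'\tilde Z}{nq}-\delta I\Big)\Big\|\to0\quad\text{in probability}. \tag{F.3}$$

***The smallest eigenvalue.*** If $\gamma\ge1$, then (F.3) gives $\lambda_{\min}(\hat\Sigma)\ge-\delta/q-o_P(1)=\ell_*-o_P(1)$. Theorem 3.3 supplies the matching upper bound.

If $\gamma<1$, let $\Pi=I-\mathbf 1\mathbf 1'/n$ and $\Xi=(\xi_{ti})$. The columns of $\tilde Z$ sum to zero, so
$$\tilde Z=\Pi Z-\Pi\,\Xi\operatorname{diag}(\hat\mu_1,\dots,\hat\mu_p).$$
The last term has norm $o_P(\sqrt n)$, since $\|\Xi\|=O_P(\sqrt n)$ and $\max_i|\hat\mu_i|=o_P(1)$.

For i.i.d. entries with unit variance and finite fourth moment, the smallest eigenvalue of the centered sample covariance matrix converges to $(1-\sqrt\gamma)^2$ [18]. This applies to $Z'\Pi Z/(nq)$, and hence the same limit holds for $\tilde Z'\tilde Z/(nq)$. By (F.3), $\lambda_{\min}(\hat\Sigma)\to\ell_*$ in probability. ∎
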